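# The Entropy of Standardized Tilts Determines a Thin-Tailed Non-Gaussian Prior up to Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilt a bounded density $q$ by $e^{tx}$, standardize it, and let $H_q(t)$ be its relative entropy with respect to the Gaussian. We ask how universal this curve can be. Among priors whose two tails decay faster than every $e^{-A|x|\ln|x|}$, any arc of $H_q$ determines $q$ up to translation, Gaussians excepted. This fails for exponential tails. For tails at most $e^{-(1+o(1))|x|^\alpha/\alpha}$, with $\alpha>1$ and $\beta=\alpha/(\alpha-1)$, two distinct curves are at least $e^{-16t^\beta/\beta}$ apart on a set of times of positive upper density. The number 16 cannot be lowered below 1. At the coarser precision $e^{-ct^\beta}$, a large class of analytic functions occur as entropy curves. As an application, for such tails the standardized entropy changes direction $O(T^\beta)$ times before time $T$. This order is attained even by priors whose tilts become Gaussian at the usual rate.

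## I. Introduction

Minimizing the relative entropy $D(p\Vert q)=\int p\ln(p/q)$ at fixed mean, as Jaynes' principle prescribes [1], produces the exponential tilts $p_t\propto e^{tx}q$ of the prior $q$. Let $g_t$ be $p_t$ rescaled to zero mean and unit variance, $\phi$ the standard Gaussian density, and $S$ the differential entropy. We call

$$H_q(t)\equiv D(g_t\Vert\phi)=S(\phi)-S(g_t)\tag{1}$$

the *entropy curve* of $q$.

Balkema, Klüppelberg and Resnick identified the possible limits of $g_t$ and their domains of attraction [2–4]. Smerlak [5] gave the Gaussian case a thermodynamic reading. Assuming $-\ln\int_x^\infty q\sim Cx^\alpha$ with $\alpha>1$, he argued that $H_q$ decays as a universal multiple of $t^{-\alpha/(\alpha-1)}$, that $S(g_t)$ eventually increases, and that the flow erases the shape of its initial condition. He returned to the question of monotonicity in [6]. The argument in [5] differentiates an asymptotic relation, and we shall see that it needs more regularity than was assumed. For regular priors, however, the decay law holds, and one may ask to what precision different priors can share an entropy curve.

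Here we find the order of that precision for bounded priors with two thin tails. The entropy curve determines a non-Gaussian prior up to translation (Theorem 1), and distinct curves obey a separation bound whose exponent is optimal within a factor 16 (Theorem 2). Two constructions mark the limits of this rigidity. With exponential tails, arbitrarily many priors can have exactly the same non-constant curve (Theorem 3). With any tail exponent $\alpha>1$, the curve can be prescribed within a large analytic class, up to an exponentially small error (Theorem 4).

We then apply these results to driven Brownian motion and to natural selection. For the latter we obtain the worst-case order of the number of reversals of the entropy (Theorem 5).

## II. Main result

A *prior* is a bounded probability density on $\mathbb R$. Put

$$\chi(z)=\int e^{zx}q\,dx,\qquad M(z)=\int e^{zx}q\ln q\,dx,$$

and $\psi=\ln\chi$ on the real axis. Since $p_t$ has mean $\psi'(t)$ and variance $\psi''(t)$,

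$$H_q=\tfrac12\ln(2\pi e\,\psi'')-\psi+t\psi'+M/\chi .\tag{2}$$

This expression is unchanged when $q$ is multiplied by a constant, so we may also use it for unnormalized weights. Translating $q$ does not change $H_q$, and all Gaussians have $H_q=0$. For thin tails there are no other coincidences.

**Theorem 1.** *Let $q_1,q_2$ be priors satisfying*

$$\frac{-\ln\int_{|x|>r}q}{r\ln r}\underset{r\to\infty}{\longrightarrow}\infty .\tag{3}$$

*If $H_{q_1}-H_{q_2}$ is constant on a set of real times with a finite accumulation point, then $q_1$ and $q_2$ are translates of each other or are both Gaussian.*

The difficulty is that (2) mixes $\chi$ with a second unknown transform $M$. Taking residues removes $M$. We also need Ostrovskii's extension of the Marcinkiewicz theorem [7, 8]: if the moment-generating function of a non-degenerate law is entire, has no zeros, and satisfies $\ln|\chi(z)|\le e^{o(|z|)}$, then the law is Gaussian.

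*Proof.* By (3), $\int e^{r|x|}q\le\exp O(e^{r/A})$ for every $A>0$. Hence $\chi$ is entire, and each of its derivatives is bounded by $\exp e^{o(|z|)}$. Since $q$ is bounded, $q|\ln q|\le Cq^{1/2}$, and Cauchy–Schwarz shows that $M$ is entire too.

Let $W=\chi\chi''-\chi'^2$ and $v=(\chi'/\chi)'=W/\chi^2$. Both $\chi$ and $W$ are positive on the real axis, so $H_q$ is real-analytic. Its derivative extends to the meromorphic function

$$H_q'=\frac{v'}{2v}-\frac{\chi'}{\chi}+\left(\frac{z\chi'+M}{\chi}\right)'.\tag{4}$$

The last term is a derivative and has no residues. At a zero of $\chi$ of order $k$, the function $v$ has a pole of order exactly two, and it has no other poles. The residue of $H_q'$ is therefore $-(k+1)$ at such a point, $m/2$ at a zero of $v$ of order $m$, and zero elsewhere. The signs distinguish the two cases. Thus $H_q'$ determines the zeros of $\chi$ and the zeros and poles of $v$, with multiplicities.

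Our hypothesis gives $H_{q_1}'\equiv H_{q_2}'$. Hence $\chi_2=e^u\chi_1$ and $v_2=e^wv_1$ with $u,w$ entire, and

$$u''=v_2-v_1=(e^w-1)\,v_1 .\tag{5}$$

Let $\mathcal T$ denote the Nevanlinna characteristic [9]. For any entire $f$, the Poisson and Borel–Carathéodory inequalities give

$$\max_{|z|\le r}|f|\le C\,[\mathcal T(4r,e^f)+1].\tag{6}$$

The functions $e^u$ and $e^w$ are quotients of entire functions bounded by $\exp e^{o(|z|)}$, so their characteristics are at most $e^{o(r)}$. By (6), $u$ and $w$ have exponential type zero.

If $u''\equiv0$, then $\chi_2=e^{az}\chi_1$ with $a$ real, and the priors are translates. Assume $u''\not\equiv0$. We claim that $w$ is constant.

Suppose not. At a multiple zero of $e^w-1$ we have $w'=0$. At a simple zero, $v_1$ cannot have a double pole because the left side of (5) is entire, so $u''=0$ there. Every zero of $e^w-1$ is therefore a zero of $u''w'$, a nonzero function of exponential type zero. By Jensen's formula, the integrated counting function $\overline N(r)$ of the distinct zeros of $e^w-1$ is $o(r)$.

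Since $e^w$ omits $0$ and $\infty$, Nevanlinna's second main theorem [9] gives $\mathcal T(r,e^w)\le(1+o(1))\overline N(r)$ outside a set of finite measure. But (6) gives $\mathcal T(r,e^w)\ge cr$ for non-constant $w$ and large $r$. This contradiction proves the claim.

By (5), the constant $e^w$ differs from 1 and $v_1$ is entire. So $\chi_1$ and $\chi_2$ have no zeros, and both priors are Gaussian by Ostrovskii's theorem. ∎

We now make this quantitative. Fix $\alpha>1$ and set

$$\beta=\frac{\alpha}{\alpha-1},\qquad\Psi(t)=\frac{t^\beta}{\beta}.$$

Let $\mathcal Q_\alpha$ be the class of priors with

$$\int_{|x|>r}q\le\exp\left[-(1+o(1))\,r^\alpha/\alpha\right].\tag{7}$$

The coefficient $1/\alpha$ only fixes the unit of $x$. Unlike the hypothesis of [5], condition (7) is an upper bound, and it concerns both tails.

**Theorem 2.** *Let $q_1,q_2\in\mathcal Q_\alpha$ be neither translates of each other nor both Gaussian. Consider the set of times $t>0$ at which*

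$$|H_{q_1}(t)-H_{q_2}(t)|\ge e^{-K\Psi(t)} .\tag{8}$$

*(i) For $K=16$, this set has positive upper density.*

*(ii) For each $\varepsilon>0$ there is $K=K(\alpha,\varepsilon)$ for which it has lower density at least $1-\varepsilon$.*

*(iii) There is such a pair $q_1,q_2$ for which the set is bounded whenever $K<1$.*

We use two classical facts [10, Lectures 8 and 11].

*Indicator.* If $E\not\equiv0$ is entire and $\ln|E(z)|\le O(|z|^\beta)$, then $h_E(\theta)=\limsup_{r\to\infty}r^{-\beta}\ln|E(re^{i\theta})|$ is finite and continuous. It satisfies $h_E(0)+h_E(\pi/\beta)\ge0$, and $\ln|E(re^{i\theta})|\le(h_E(\theta)+o(1))r^\beta$ uniformly in $\theta$.

*Cartan's estimate.* For each $\varepsilon>0$ there is $A_\varepsilon$ with the following property. If $E$ is entire, $s$ is real and $E(s)\neq0$, then for all $t\in[s-R,s+R]$ outside a set of measure at most $\varepsilon R$,

$$\ln\left|\frac{E(t)}{E(s)}\right|\ge-A_\varepsilon\ln\max_{|z-s|\le2eR}\left|\frac{E(z)}{E(s)}\right| .$$

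*Proof of (i) and (ii).* For $0<\delta<1$ we have $q(1+|\ln q|)\le C_\delta q^{1-\delta}$. By Hölder's inequality,

$$\int_{n\le|x|<n+1}q\,(1+|\ln q|)\le C_\delta'\Big(\int_{|x|\ge n}q\Big)^{1-\delta}.$$

Summing over $n$ and using (7) and Young's inequality, we obtain for all $j\ge0$ and $\delta>0$

$$|\chi^{(j)}(z)|+|M^{(j)}(z)|\le C_{j,\delta}\,e^{(1+\delta)\Psi(|\mathrm{Re}\,z|)} .\tag{9}$$

With $U=z\chi'+M$, Eq. (4) reads

$$\chi^2W\,H_q'=\tfrac12\chi^2W'-2\chi\chi'W+W(U'\chi-U\chi').\tag{10}$$

The right side is a homogeneous quartic in the functions bounded in (9), with coefficients polynomial in $z$.

Put $G=H_{q_1}-H_{q_2}$ and $E=\chi_1^2W_1\chi_2^2W_2\,G'$. Then $E$ is entire, and $E\not\equiv0$ by Theorem 1. From (9) and (10),

$$h_E(\theta)\le\frac8\beta|\cos\theta|^\beta,\qquad |G'(t)|\ge|E(t)|\,e^{-(8+o(1))\Psi(t)}.\tag{11}$$

By Jensen's formula $E$ has $O(T^\beta)$ zeros in $[0,2T]$. This interval therefore splits into $O(T^\beta)$ pieces on which $G$ is monotone. Consequently, for all $a,b>0$,

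$$\big|\{t\in[0,2T]:|G|\le a,\ |G'|\ge b\}\big|\le O(T^\beta)\,a/b .\tag{12}$$

For (i), note that $|\cos(\pi/\beta)|<1$. Hence, for some small $\epsilon>0$,

$$h_E(0)\ge-h_E(\pi/\beta)\ge-(8-4\epsilon)/\beta .$$

Choose $t_n\to\infty$ with $t_n^{-\beta}\ln|E(t_n)|\to h_E(0)$, and apply Cartan's estimate with $s=t_n$, $R=\delta t_n$ and $\varepsilon=1$. By the uniform indicator bound, the logarithm of the maximum is at most $(\omega_\delta+o(1))t_n^\beta$, where $\omega_\delta\to0$ as $\delta\to0$.

Fix $\delta$ small. For large $n$ we then have $|E|\ge e^{-(8-3\epsilon)\Psi(t_n)}$ on at least half of the interval $|t-t_n|\le\delta t_n$. On that set, (11) gives $|G'|\ge e^{-(16-2\epsilon)\Psi(t_n)}$. By (12), after removing a set of measure $o(1)$,

$$|G(t)|\ge e^{-(16-\epsilon)\Psi(t_n)}\ge e^{-16\Psi(t)} .$$

This proves (i).

For (ii), apply Cartan's estimate at a fixed $s$ with $E(s)\ne0$ and $R=2T$. Together with (11), it gives $|G'|\ge e^{-K_1T^\beta}$ on $[0,T]$ outside a set of measure $\varepsilon T/3$, for all large $T$, with $K_1=K_1(\alpha,\varepsilon)$. By (12), $|G|\ge e^{-(K_1+1)T^\beta}$ outside a further set of measure $o(1)$. Discarding also the times $t<\varepsilon T/3$ gives (8) with $K=\beta(K_1+1)(3/\varepsilon)^\beta$. ∎

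Part (iii) is proved at the start of Sec. III. First we show that (3) cannot be weakened to exponential decay, even if constant curves are excluded.

**Theorem 3.** *For every $N$ there are priors $q_1,\dots,q_N$ supported on $(-\infty,0]$, with $q_j(x)\asymp e^{jx}$ there, that have the same non-constant entropy curve on $t\ge0$. None is an affine image of another.*

*Proof.* Reflect the axis, so that weights live on $(0,\infty)$ and are tilted by $e^{-tx}$. Write $\hat k(t)=\int_0^\infty e^{-tx}k\,dx$ and $Ik(x)=\int_0^xk$. Let $\mathcal A$ be the real Banach space of functions on $(0,\infty)$ with finite norm

$$\|a\|_{\mathcal A}=\|a\|_1+\|Ia/x\|_1 .$$

Since $I(a*k)=(Ia)*k$ and $1/x$ is decreasing, $\|a*k\|_{\mathcal A}\le\|a\|_{\mathcal A}\|k\|_1$. Thus $\mathcal A$ is a convolution algebra and an ideal of $L^1$.

For $a\in\mathcal A$ define

$$k(x)=\int_x^\infty\frac{Ia(y)}{y^2}\,dy,\qquad k_1=(xk)'=k-\frac{Ia}{x},\qquad h=Ik .$$

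By Fubini, $\|h\|_\infty\le\|k\|_1\le\|a\|_{\mathcal A}$. The function $xk$ has a limit at $0$ because $k_1\in L^1$, and this limit vanishes because $k\in L^1$. So $Ik_1=xk$, and $a\mapsto k_1$ is bounded on $\mathcal A$. Since $(x^2k)'=2xk-Ia$, integration by parts gives

$$t\hat k'=-\hat k_1,\qquad t^2\hat k''=2\hat k_1-\hat a .$$

For small $a$, the weight $1+h$ has $\chi=\ell/t$ with $\ell=1+\hat k$. It has $M=\hat m/t$ with $m=[(1+h)\ln(1+h)]'$. With $H_0=\frac12\ln(2\pi/e)$, formula (2) becomes, for $t>0$,

$$H-H_0=\frac12\ln\left(1+\frac{2\hat k_1-\hat a}{\ell}-\frac{\hat k_1^2}{\ell^2}\right)-\frac{\hat k_1}{\ell}+\frac{\hat m-\ell\ln\ell}{\ell}.\tag{13}$$

The last numerator is the Laplace transform of

$$\sum_{n\ge2}\frac{(-1)^n}{n(n-1)}\left[(h^n)'-k^{*n}\right].$$

The primitive of the bracket is

$$\int\mathbf 1\Big\{\max_iu_i\le x<\sum_iu_i\Big\}\prod_{i=1}^nk(u_i)\,du_i ,$$

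and the indicator has integral at most $\ln n$ against $dx/x$. The bracket is therefore the diagonal of an $n$-linear map $(L^1)^n\to\mathcal A$ of norm at most $2+\ln n$.

Division by $\ell$ is given by a convolution power series in $k$ and preserves the ideal $\mathcal A$. The first logarithm in (13) is a power series in $\mathcal A$ without constant term. Hence $H-H_0=\widehat{\Phi(a)}$ for a map $\Phi:\mathcal A\to\mathcal A$ defined and analytic near $0$. The linear terms in $k_1$ cancel, so $\Phi(0)=0$ and $\Phi'(0)=-\frac12\mathrm{id}$. By the inverse function theorem, $\Phi$ is invertible near $0$.

Choose a small nonzero $b\in C_c^\infty(0,\infty)$ with $\int e^{jx}b\,dx=0$ for $j=1,\dots,N$. Each $e^{jx}b$ lies in $\mathcal A$, since its primitive has compact support in $(0,\infty)$. Let $h_j$ correspond to $a=\Phi^{-1}(e^{jx}b)$, with $b$ small enough that $|h_j|\le1/2$. Put

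$$q_j(-x)\propto e^{-jx}(1+h_j(x)).$$

The factor $e^{-jx}$ shifts time by $j$. So $H_{q_j}(t)=H_0+\hat b(t)$ for every $j$ and $t\ge0$, and this curve is not constant.

An affine map between two of the $q_j$ would preserve the support, so it would be a dilation by some $\lambda\ne1$. Then $\hat b(\lambda t)=\hat b(t)$, and continuity at $0$ would make $\hat b$ constant. ∎

## III. Representation of prescribed curves

Fix a smooth positive weight $q_*$ equal to $e^{-|x|^\alpha/\alpha}$ for $|x|\ge1$, and mark its transforms and its entropy curve with a star. For $\mathrm{Re}\,z\ge0$, these transforms differ by $O(e^{\mathrm{Re}\,z})$ from those of $e^{-x^\alpha/\alpha}\mathbf 1_{x>0}$. Substitution and analytic continuation give

$$\int_0^\infty e^{zx-x^\alpha/\alpha}dx=z^{\beta-1}\int_0^\infty e^{z^\beta(y-y^\alpha/\alpha)}dy\tag{14}$$

for $|\arg z|<\pi/2\beta$. Laplace's method with a complex parameter [11] yields, uniformly for $|\arg z|\le\pi/4\beta$,

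$$\chi_*(z)=\sqrt{2\pi(\beta-1)}\;z^{\beta/2-1}e^{z^\beta/\beta}\left[1+\frac{(\alpha-2)(2\alpha-1)}{24(\alpha-1)\,z^{\beta}}+O(|z|^{-2\beta})\right].\tag{15}$$

Cauchy's estimates allow us to differentiate the resulting expansion of $\psi_*$ in the smaller sector $|\arg z|\le\theta_0\equiv\pi/8\beta$. Integration by parts gives $M_*/\chi_*=-(z\psi_*'+1)/\alpha$ up to an exponentially small term. By (2), $H_*$ is analytic for large $z$ in this sector, and

$$z^\beta H_*(z)\to c_\alpha\equiv\frac{(\alpha-2)^2}{12(\alpha-1)}\tag{16}$$

uniformly. This is the decay law of [5], with its numerical prefactor corrected.

*Proof of Theorem 2(iii).* Take $q_1\propto q_*$, and obtain $q_2$ by adding a nonnegative, compactly supported bump to $q_*$. The bump changes $\chi,\chi',\chi''$ and $M$ by at most $e^{O(t)}$. The quantities

$$\chi_*'/\chi_*,\qquad\chi_*''/\chi_*,\qquad M_*/\chi_*,\qquad1/\psi_*''\tag{17}$$

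grow at most polynomially. So (2) gives $|H_{q_1}-H_{q_2}|\le e^{-\Psi(t)+O(t)}$. ∎

At a precision of the same exponential order, much more is possible.

**Theorem 4.** *Let $F$ be analytic in a sector $\{|z|>R,\ |\arg z|<\theta\}$ and real on the real axis, with $z^\gamma F(z)\to b$ uniformly as $z\to\infty$. Assume either $0\le\gamma<\beta$ and $b>0$, or $\gamma=\beta$ and $b>c_\alpha$. Then there is a smooth prior $q\asymp e^{-|x|^\alpha/\alpha}$ such that*

$$H_q(t)=F(t)+O(e^{-ct^\beta})\qquad(t\to\infty),$$

*where $c>0$ depends only on $\alpha$ and $\theta$.*

We first write $F-H_*$ as the tilted average of a function $\eta(x)$. We then put a fine ripple on $q_*$ that costs entropy $\eta(x)$ near $x$ and hardly affects the moments.

Call a function of $t$ *negligible* if it is $O(e^{-ct^\beta}\chi_*(t))$. Throughout, $c>0$ depends only on $\alpha$ and $\theta$, while implied constants may depend on all the data. By (15) and Young's inequality, the quantities

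$$e^{O(t)}\qquad\text{and}\qquad t^N\int_1^\infty x^Ne^{-\epsilon x^\alpha}q_*(x)\,e^{tx}dx\tag{18}$$

are negligible for any $N$ and any $\epsilon=\epsilon(\alpha,\theta)>0$. For $\eta$ defined on $[x_0,\infty)$, with $x_0\geq1$, write

$$\langle\eta\rangle_t=\frac1{\chi_*(t)}\int_{x_0}^\infty\eta\,q_*e^{tx}dx .$$

Increasing $x_0$ changes the integral by a negligible amount.

**Lemma 1.** *Let $f$ be analytic in a sector as above and real on the real axis, with $z^\gamma f(z)\to b$ uniformly for some $\gamma\ge0$ and $b\in\mathbb R$. Then there is a smooth real function $\eta$ on some $[x_0,\infty)$ such that $x^{(\alpha-1)\gamma}\eta(x)\to b$, the derivative $\eta'$ grows at most polynomially, and*

$$\langle\eta\rangle_t=f(t)+O(e^{-ct^\beta}).$$

*Proof.* Set

$$\omega(s)=\frac{(1+is)^\beta-1}{\beta}-is=-\frac{\beta-1}2s^2+O(s^3).$$

Choose $0<\delta<\min(\theta,\theta_0)$ such that $\mathrm{Re}\,\omega(s)\le-(\beta-1)s^2/4$ for $|s|\le\delta$. Let $\tau=x^{\alpha-1}$, and let $\Gamma_x$ be the segment from $z_-=\tau(1-i\delta)$ to $z_+=\tau(1+i\delta)$. For $x\ge x_0$, with $x_0$ large, define

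$$\eta(x)=\frac1{2\pi i\,q_*(x)}\int_{\Gamma_x}f(z)\chi_*(z)e^{-zx}dz .\tag{19}$$

This function is smooth, and it is real by conjugation symmetry. For $z=\tau(1+is)$, Eq. (15) gives, uniformly in $|s|\le\delta$,

$$\frac{\chi_*(z)e^{-zx}}{q_*(x)}=(1+o(1))\sqrt{2\pi(\beta-1)}\;z^{\beta/2-1}e^{x^\alpha\omega(s)} .\tag{20}$$

Substituting $s=yx^{-\alpha/2}$ in (19) and using dominated convergence, we find $\tau^\gamma\eta(x)\to b$. Differentiating (19) produces a factor $\tau-z$ under the integral and two endpoint terms. By (20), all of these are polynomially bounded.

To compute the average, fix a large $t$. For $x\ne t^{\beta-1}$ let

$$J(x)=\frac1{2\pi i}\int_{\Gamma_x}f(z)\chi_*(z)\frac{e^{(t-z)x}}{t-z}\,dz .$$

Then $J'=\eta q_*e^{tx}+B$, where $B$ collects the endpoint terms. Since $|t-z_\pm|\ge\delta\tau$, Eq. (20) gives

$$|B(x)|\le Cx^Ne^{-(\beta-1)\delta^2x^\alpha/4}\,q_*(x)\,e^{tx}$$

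with $C,N$ independent of $t$. As $x$ increases through $t^{\beta-1}$, the segment crosses the pole $z=t$, and $J$ jumps by the residue $-f(t)\chi_*(t)$. Also $J(\infty)=0$ and $J(x_0)=O(e^{tx_0})$. Integrating $J'$,

$$\int_{x_0}^\infty\eta q_*e^{tx}dx=f(t)\chi_*(t)-J(x_0)-\int_{x_0}^\infty B\,dx .$$

The last two terms are negligible by (18). ∎

**Lemma 2.** *Let $\eta$ be smooth, positive and bounded on $[x_0,\infty)$, with $1/\eta$ and $\eta'$ of at most polynomial growth. Then there is a smooth weight $q\asymp q_*$ such that*

$$H_q(t)=H_*(t)+\langle\eta\rangle_t+O(e^{-ct^\beta}),$$

*and $\chi^{(j)}-\chi_*^{(j)}$ is negligible for $j=0,1,2$. If $\eta\to0$, then $q/q_*\to1$ as $|x|\to\infty$.*

*Proof.* Let $\rho(a,y)$ be $e^{a\cos y}$ divided by its mean over a period in $y$. Let $\Lambda(a)$ be the mean of $\rho\ln\rho$. Then $\Lambda'(a)=a\,\mathrm{Var}_\rho(\cos y)$, and $\Lambda$ increases from $0$ to $\infty$ on $[0,\infty)$. Near $0$ we have $\Lambda\sim a^2/4$ and $\Lambda'\sim a/2$.

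Put $a(x)=\Lambda^{-1}(\eta(x))$ for $x\ge x_0+1$, and extend $a$ smoothly so that it vanishes for $x\le x_0$. Then $a$ is bounded, and $a'=O(|\eta'|/\sqrt\eta)$ grows at most polynomially. Define $q=q_*$ for $x\le x_0$, and

$$q(x)=q_*(x)\,\rho\big(a(x),y(x)\big),\qquad y(x)=e^{x^\alpha},$$

for $x>x_0$. The claims about $q/q_*$ are immediate.

Let $P(a,y)$ be smooth, periodic and of mean zero in $y$, with periodic primitive $Q(a,y)$. Along the curve $(a(x),y(x))$,

$$P=\frac1{y'}\left(\frac{dQ}{dx}-a'\,\partial_aQ\right).$$

Here $Q$ and $\partial_aQ$ are bounded, and $1/y'$ carries a factor $e^{-x^\alpha}$. One integration by parts and (18) show that $\int_{x_0+1}^\infty x^NP\,q_*e^{tx}dx$ is negligible.

Apply this to $P=\rho-1$ with $N=0,1,2,\alpha$, and to $P=\rho\ln\rho-\Lambda(a)$ with $N=0$. For $x>x_0$,

$$q\ln q=q_*\,(-\rho\,x^\alpha/\alpha+\rho\ln\rho).$$

Hence $\chi^{(j)}-\chi_*^{(j)}$ for $j\le2$ and $M-M_*-\chi_*\langle\eta\rangle_t$ are negligible. Insert these estimates in (2), and use the polynomial growth of (17). ∎

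*Proof of Theorem 4.* Apply Lemma 1 to $f=F-H_*$. By (16), $z^\gamma f$ has a positive limit. After increasing $x_0$, the resulting $\eta$ therefore meets the hypotheses of Lemma 2. Normalize the weight which that lemma provides. ∎

All these priors satisfy the tail hypothesis of [5]. The choice $F=1$ shows that this hypothesis does not imply convergence in relative entropy. The choice $F=1/z$ is allowed for every $\alpha$. So priors with different tail exponents can have entropy curves that agree to all orders in $1/t$.

## IV. Applications

### A. Driven Brownian particle

At unit temperature, an overdamped particle in a potential $V_0$, pulled by a constant force $t$, has equilibrium density proportional to $e^{tx-V_0(x)}$. Consider continuous potentials with $V_0(x)/(|x|\ln|x|)\to\infty$ as $|x|\to\infty$.

By Theorem 1, the non-Gaussianity (1), known exactly over any interval of forces, determines a non-quadratic potential in this class up to a translation and an additive constant. For example, it determines the two wells of the Mexican hat potential of [5], even at forces so large that the density looks Gaussian. At such forces, however, a local change of the potential moves the curve by an exponentially small amount, as in the proof of Theorem 2(iii).

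### B. Natural selection

If $q$ is the initial distribution of growth rates in a population of replicators, then $p_t$ is their distribution at time $t$. The $H$-theorem proposed in [5] says that $S(g_t)$ changes direction only finitely often, and ends up increasing. Let $R_q(T)$ be the number of sign changes of $dS(g_t)/dt$ in $[0,T]$.

**Theorem 5.** *Every $q\in\mathcal Q_\alpha$ satisfies*

$$R_q(T)\le(4e+o(1))\,T^\beta .$$

*Conversely, for each $\alpha>1$ there is a smooth prior $q(x)\sim Z^{-1}e^{-|x|^\alpha/\alpha}$ for which $H_q(t)\asymp t^{-\beta}$ and $R_q(T)\asymp T^\beta$ at large times.*

*Proof.* For Gaussian $q$ there are no sign changes. Otherwise Theorem 1, applied to $q$ and $\phi$, shows that the entire function (10) is not identically zero. Let $n(T)$ count its zeros in $|z|\le T$. Jensen's formula at radius $e^{1/\beta}T$ and (9) give

$$n(T)/\beta\le(4+o(1))\,\Psi(e^{1/\beta}T),$$

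which is the upper bound.

For the example, we make the smooth part of the curve a staircase and superimpose a tiny oscillation. Take $\theta=\theta_0$ and

$$f(z)=-H_*(z)+e^{-\epsilon z^\beta}\cos(\epsilon z^\beta),$$

with $\epsilon>0$ to be chosen. Since $|\arg z^\beta|\le\pi/8$, the second term decays exponentially in the sector. Lemma 1 gives a function $\eta_1=(-c_\alpha+o(1))x^{-\alpha}$, with an error exponent $c$ independent of $\epsilon$.

Put $A=2^\beta(c_\alpha+1)$. Let $\eta_2$ be smooth and nonincreasing, with bounded derivative, such that

$$\eta_2(x)=A\,4^{-k\beta}\qquad\text{when }4^k\le x^{\alpha-1}\le3\cdot4^k,\quad k=0,1,2,\dots$$

Then $(c_\alpha+1)x^{-\alpha}\le\eta_2(x)=O(x^{-\alpha})$. Hence $\eta=\eta_1+\eta_2\asymp x^{-\alpha}$ for large $x$. Let $q$ be the normalized weight that Lemma 2 assigns to $\eta$.

The function $y-y^\alpha/\alpha$ in (14) has a unique maximum at $y=1$. So the tilt of $q_*$ gives mass $1-O(e^{-ct^\beta})$ to the set $\{x>0:|x^{\alpha-1}/t-1|\le1/6\}$. This gives $\langle\eta\rangle_t\asymp t^{-\beta}$, and hence $H_q(t)\asymp t^{-\beta}$.

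For $t$ in the window $[\frac32 4^k,\frac52 4^k]$, the same set lies inside the $k$-th plateau of $\eta_2$. On this window,

$$H_q(t)=A\,4^{-k\beta}+e^{-\epsilon t^\beta}\cos(\epsilon t^\beta)+O(e^{-ct^\beta}),$$

with $c$ depending only on $\alpha$. Choose $\epsilon<c$. For large $k$, the difference $H_q-A4^{-k\beta}$ then alternates in sign at the successive points where $\epsilon t^\beta\in\pi\mathbb Z$. This forces at least a constant times $4^{k\beta}$ reversals in the window. For every large $T$, the interval $[0,T]$ contains a window with $4^k\ge T/10$. ∎

In this example $D(p_T\Vert q)\sim T^\beta/\alpha$, so the number of reversals has the same order as the information gained by selection. Over the same time the mean advances by only $\int_0^T\sqrt{\psi''}\,dt\asymp T^{\beta/2}$ standard deviations.

These results should be compared with three lines of earlier work. First, the theory in [2–4] describes the limit of $g_t$, which is shared by a whole domain of attraction. We study what the distance to the Gaussian retains about an individual prior.

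Second, a natural exponential family is known to be determined by its mean function [12] or its variance function [13]. Those data give differential equations for $\psi$ alone, whereas (2) also contains the transform of $q\ln q$. Closer in spirit are the characterizations of the normal law in [14], and the question raised in [15] of whether a ratio of Laplace transforms of powers of a function identifies it.

Third, our tools have well-known ancestors. Studying a partition function through its complex zeros goes back to Yang and Lee [16]. The passage from an absence of zeros to Gaussianity is due to Marcinkiewicz and Ostrovskii, with quantitative versions in [8, 17]. What we add is that the entropy curve reveals the zeros of both $\chi$ and $\psi''$, and that under (3) these suffice to recover a non-Gaussian prior up to translation. Formula (19) is a truncated saddle-point inversion. Lowering entropy by fast oscillations is a familiar device; see [18] for a recent use.

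## V. Conclusion

For bounded priors whose two tails are at most $e^{-(1+o(1))|x|^\alpha/\alpha}$, universality of the entropy curve can extend to precision $e^{-\Theta(t^\beta)}$ and no further. The same scale $t^\beta$ gives the worst-case number of reversals of the entropy.

Three questions remain open. The best constant in Theorem 2(i) is only located between 1 and 16. The tail threshold for uniqueness is only located between exponential decay and (3). Finally, the priors in Theorems 4 and 5 oscillate rapidly, and we do not know whether log-concave priors can do the same.
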